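# The Design Value of Few-shot Predictions in Covariate-adjusted Response-adaptive Randomization

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot predictors such as large language models (LLMs) can learn an outcome model from the unstructured records of an ongoing trial. They can be used afterwards, for adjustment, or during enrollment, for allocation. First-order efficiency theory treats learning as complete, so it cannot say how much more the second use is worth while the predictor is still improving. We bound the information delivered by any covariate-adjusted response-adaptive randomization (CARA) design and any estimator in terms of the learning curve of the ideal few-shot predictor. The bound holds at every sample size and for an arbitrary distribution of smooth outcome densities with an additive treatment effect. Two laws follow. First, if $n$ demonstrations raise predictive precision by a small fraction $G(n)$, a fair-coin trial of size $N$ gains at most $G(N)$. The best design gains at most order $N/n_*$, where $n_*G(n_*)\approx N$, and this can reach the square root of $G(N)$. Second, if the predictor's excess error decays as $n^{-\alpha}$, the relative excess variance is at least of order $N^{-\alpha}$ under a fair coin and $N^{-\min\{2\alpha,\alpha/(1-\alpha)\}}$ under any design. For Gaussian-process outcomes under a moment condition, explicit biased coins attain the first law up to a constant and the exponent in the second.

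## 1 Introduction

CARA designs choose each treatment probability from the new subject's baseline record and the trial history [Hu and Rosenberger, 2006]. Li et al. [2026a] bring few-shot LLM predictions into such designs, building on their use for adjustment by Ruan et al. [2025], and Li et al. [2026b] add retrieval. Their motivation is the trial with few subjects and rich records. In the main simulation of Li et al. [2026a], the few-shot signal lowers the variance by 6.72% through the estimator and by only 0.54% through the allocation. Is design-stage use of a predictor inherently worth little, or is this a feature of Neyman-type rules?

Two gaps in existing theory leave the question open. First, efficiency bounds for adaptive and stratified designs depend only on the average propensity score [Hahn, 1998, Armstrong, 2022, Bai et al., 2023, Li and Simchi-Levi, 2026]. They do not register the cost of learning the outcome model. Li and Simchi-Levi [2026] also give a second-order rate for batched regression adjustment, with a matching lower bound in their setting, in which this cost has the order of the learner's squared error. Second, finite-sample theories of covariate balancing typically fix the estimator or a linear model [Atkinson, 1982, Kallus, 2018, Bhat et al., 2020, Harshaw et al., 2024, Cytrynbaum, 2026]. They do not limit what a nonlinear learner could do by feeding outcomes back into the allocation.

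We bound the joint value of design and analysis for arbitrary learners. The bound depends on both the level and the slope of the learning curve, and the slope enters through its square root. The main step shows that a design can correct the chance imbalance of an unknown prognostic function only to the extent that more demonstrations would help to predict that function.

Several ingredients are borrowed. Revealing extra observations and choosing their number by a pigeonhole argument resembles the pinning device of Montanari [2008]. Our sign coin is the feature-map version of Efron's coin [Efron, 1971, Ma et al., 2024]. Our smooth coin is a self-balancing walk [Alweiss et al., 2021, Arbour et al., 2022] with a particular spectral tuning. For linear models, a square-root benefit of balancing can already be read from the chi-squared formula of Morgan and Rubin [2012]. To our knowledge, the general bound and the two laws are new.

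The paper makes three contributions.

1. We prove a finite-sample information bound for all CARA designs and all estimators, with no structural assumption on how outcomes depend on records.
2. We derive a gain law and a scaling law from the bound and show that both are sharp.
3. We show that the smooth coin remains unbiased, asymptotically normal, and no worse than a fair coin up to a negligible term when the predictor's outcome model is wrong.

## 2 CARA: Problem setup

### 2.1 Enrollment

The unknown outcome model is a *task* $\theta\sim\Pi$. The distribution $\Pi$ is arbitrary and represents everything known before the trial, including what an LLM learned in pretraining. Baseline records $W_i$ are drawn independently of $\theta$ from a known law $P$ on a standard Borel space. Given $\theta$, the pairs $X_i=(W_i,U_i)$ are independent and identically distributed (i.i.d.), and $U_i$ has conditional density $p_\theta(\cdot\mid W_i)$.

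The potential outcomes are $Y_i(1)=U_i+\tau/2$ and $Y_i(0)=U_i-\tau/2$. With assignment $T_i\in\{0,1\}$ and $\varepsilon_i=2T_i-1$, we observe
$$Y_i=U_i+\tau\varepsilon_i/2,\qquad i=1,\dots,N.$$
A risk lower bound in this model also bounds the worst-case risk in any larger model, including models with heterogeneous effects.

### 2.2 Allocation rules

A design sets $T_i=\mathbb 1\{V_i\le e_i\}$, where the $V_i$ are independent uniform variables. The probability $e_i\in[\delta,1-\delta]$ is any measurable function of $W_i$, the earlier records, assignments and outcomes, and an independent seed $V_0$. The seed carries the randomness of prompt sampling and decoding. This class includes stagewise updates, delayed outcomes and arbitrary LLM calls.

Write $a_i=2e_i-1$ and $\gamma=1-2\delta\in[0,1]$, so that $|a_i|\le\gamma$. The fair coin is the case $\gamma=0$. It is also the Neyman allocation, because the two arms have equal conditional variances.

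### 2.3 Few-shot predictions and their learning curve

The ideal few-shot predictor returns the posterior predictive law under $\Pi$ [Xie et al., 2022]. Let $\ell_i=-\partial_u\log p_\theta(U_i\mid W_i)$, let $X_0$ be a further subject, and define
$$j(n)=\mathbb E\big[\{\mathbb E(\ell_0\mid X_0,X_1,\dots,X_n)\}^2\big],\qquad j_\infty=\mathbb E\ell_0^2. \tag{1}$$
Thus $j(n)$ is the Fisher information for location of the predictive density after $n$ demonstrations. It is nondecreasing and at most $j_\infty$. For a Gaussian predictive law it is the expected reciprocal of the residual variance. The gain and deficit curves are
$$G(n)=j(n)/j(0)-1,\qquad D(n)=1-j(n)/j_\infty .$$

For sharpness we use *Gaussian tasks*. Here $U_i$, which may be read as the residual from a zero-shot prediction, is
$$U_i=\sum_k\sqrt{\lambda_k}\,\theta_k\psi_k(W_i)+\sigma\xi_i .$$
The $\theta_k$ and $\xi_i$ are independent standard normal variables, the $\psi_k$ are orthonormal in $L^2(P)$, and $0<\sigma<1$. The kernel $K(w,w')=\sum_k\lambda_k\psi_k(w)\psi_k(w')$ is required to satisfy $K(w,w)=1-\sigma^2$. Then $j(0)=1$, and $4/j_\infty=4\sigma^2$ is the efficiency bound of Hahn [1998].

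### 2.4 Two design criteria

Define the optimal risk and the corresponding information per subject by
$$R_N(\gamma)=\inf_{\text{design}}\ \inf_{\widehat\tau}\ \sup_{\tau\in\mathbb R}\mathbb E(\widehat\tau-\tau)^2,\qquad \mathcal J_N(\gamma)=\frac{4}{N R_N(\gamma)},$$
where the expectation includes $\theta\sim\Pi$.

**Criterion I. Gain over zero-shot prediction.** This is $\mathcal G_N(\gamma)=\mathcal J_N(\gamma)/j(0)-1$. It suits trials in which little of the outcome model can be learned.

**Criterion II. Deficit relative to a known outcome model.** This is $\mathcal D_N(\gamma)=1-\mathcal J_N(\gamma)/j_\infty$. It suits trials in which most of the model can be learned.

## 3 Proposed method: Assigning against the prediction

The design prompts the predictor with earlier subjects labeled by their *assignments* in place of their outcomes. It then favors the arm that was not predicted.

**Step 1. Aggregation.** In a Gaussian task, the ideal prediction at $w$ from one demonstration $(w',y)$ is $K(w,w')y$. Summing over the demonstrations $(W_l,\varepsilon_l)$ gives
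$$v_i(w)=\sum_{l\le i}\varepsilon_lK(w,W_l).$$

**Step 2. Allocation update.** For Criterion I, use the *sign coin*
$$a_i=-\gamma\operatorname{sign}\{v_{i-1}(W_i)\},\qquad \operatorname{sign}(0)=0. \tag{2}$$
For Criterion II, choose $c_k\in[0,1]$, finitely many of them nonzero, and put $C(w,w')=\sum_kc_k\psi_k(w)\psi_k(w')$. The *smooth coin* uses $a_i=a_i(W_i)$, where
$$a_i(w)=\operatorname{clip}_{[-\gamma,\gamma]}\{-u_{i-1}(w)\},\qquad u_i(w)=\sum_{l\le i}\varepsilon_lC(w,W_l). \tag{3}$$
For some fixed $\zeta>0$ we require
$$\nu^2:=\sum_kc_k\min(1,Nc_k)\le N^{-\zeta}. \tag{4}$$
Appendix F gives the tuning used for Criterion II.

**Estimation after enrollment.** Let $\Sigma=\sigma^2I+\{K(W_i,W_l)\}_{i,l\le N}$. We use
$$\widehat\tau=\frac2N\sum_{i=1}^N\varepsilon_iY_i\qquad\text{or}\qquad\widehat\tau_{\rm GLS}=\frac{2\,\varepsilon^\top\Sigma^{-1}Y}{\varepsilon^\top\Sigma^{-1}\varepsilon}. \tag{5}$$

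## 4 Efficiency gains from design

This section interprets the results stated formally in Section 5.

### 4.1 The gain law under Criterion I

Under a fair coin, no estimator gains more than $G(N)$. Define the *equivalent number of demonstrations*
$$n_*=\max\{n\in\mathbb N: nG(n)\le\gamma^2N\}. \tag{6}$$
When $n_*\ge2N$, the gain of any design is at most of order $\gamma^2N/n_*$, and the sign coin attains this order in Gaussian tasks. This quantity lies between $G(n_*)$ and $2G(n_*+1)$. Up to constants, a design on $N$ subjects therefore buys the accuracy of a predictor that has seen $n_*$ demonstrations.

For example, let the $\psi_k(W)$ be independent random signs, with $\lambda_k=(1-\sigma^2)/d$ for $k\le d$ and $d\ge N$. Fix $\sigma$ and $\gamma>0$. Eqs. (9), (12) and (14) below give
$$\mathcal G_N(0)\lesssim N/d,\qquad \mathcal G_N(\gamma)\asymp\sqrt{N/d}.$$
When records are rich and subjects are few, the design gain exceeds the best analysis gain by an unbounded factor.

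The intuition is that an adjustment term brings its own variance, so a weak correlation helps only through its square. A biased coin creates the same correlation without changing $\varepsilon_i^2=1$, so it helps at first order.

### 4.2 The scaling law under Criterion II

Suppose $D(n)\asymp n^{-\alpha}$ with $0<\alpha<1$. Under a fair coin the deficit is at least of order $N^{-\alpha}$. Design can raise the exponent to
$$\alpha^+=\min\Big\{2\alpha,\ \frac{\alpha}{1-\alpha}\Big\} \tag{7}$$
and no further. For instance, $1/3$ becomes $1/2$, and $1/2$ becomes $1$.

The product $N\mathcal D_N$ counts the subjects effectively lost to learning. It always diverges under a fair coin, and it diverges under every design when $\alpha<1/2$. When $\alpha>1/2$, the smooth coin makes it vanish for the Gaussian tasks of Theorem 5.6.

## 5 Theoretical investigation

The impossibility results use only the first assumption below. The second is used to analyze the two coins.

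**Assumption 5.1 (Regularity).** *The density $p_\theta(u\mid w)$ is positive and continuously differentiable in $u$. It and its derivative are bounded uniformly in $(\theta,w,u)$, and $j_\infty<\infty$.*

Gaussian tasks satisfy Assumption 5.1, as does any regression function observed with Gaussian noise of fixed variance.

**Assumption 5.2 (Moment equivalence).** *For every $p\ge2$ there is $\kappa_p<\infty$ such that $\|f\|_{L^p(P)}\le\kappa_p\|f\|_{L^2(P)}$ for all $f$ in the closed span of the $\psi_k$.*

Assumption 5.2 concerns only the records. By Khintchine's inequality it holds when the $\psi_k(W)$ are independent signs, and that construction realizes every spectrum with $\sum_k\lambda_k=1-\sigma^2$.

**Lemma 5.3 (Resampled martingale differences).** *Let $Z_l,Z_l^1,Z_l^2$, $l=1,\dots,t$, be i.i.d., and let $F=F(Z_1,\dots,Z_t)$ be square integrable. Define*
$$F_i(z)=2^{-(t-i)}\sum_{b_{i+1},\dots,b_t\in\{1,2\}}F(Z_1,\dots,Z_{i-1},z,Z_{i+1}^{b_{i+1}},\dots,Z_t^{b_t})$$
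*and $\widehat\Delta_i=F_i(Z_i)-\{F_i(Z_i^1)+F_i(Z_i^2)\}/2$. Then*
$$\mathbb E(\widehat\Delta_i\mid Z_{\le i})=\mathbb E(F\mid Z_{\le i})-\mathbb E(F\mid Z_{<i}),\qquad \sum_{i=1}^t\mathbb E\widehat\Delta_i^2\le3\operatorname{Var}(F).$$

The martingale differences of $F$ depend on the unknown task. Lemma 5.3 replaces them by statistics of a slightly larger sample, at a cost that does not grow with $t$.

**Theorem 5.4 (Information bound for all CARA designs).** *Under Assumption 5.1, for all $\gamma\in[0,1]$ and all integers $1\le t\le N$ and $n\ge N-t$,*
$$\mathcal J_N(\gamma)\le\Big(1-\frac tN\Big)j_\infty+\frac tN\Big\{\sqrt{j(n+2t)}+4\gamma\sqrt{j(n+2t)-j(n)}\Big\}^2. \tag{8}$$
*For the fair coin, $\mathcal J_N(0)\le j(N-1)$.*

Taking $t=N$ and $n=0$ shows that design can at most turn a small few-shot gain into a multiple of its square root:
$$\sqrt{1+\mathcal G_N(\gamma)}\le\sqrt{1+G(2N)}+4\gamma\sqrt{G(2N)}. \tag{9}$$
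Optimizing over $t$ and $n$ gives the two laws.

**Theorem 5.5 (Gain law).** *Suppose Assumption 5.1 holds, $G\not\equiv0$, $N\ge2$, $\gamma>0$ and $\gamma^2\ge2G(2N)$. Let $n_*$ be as in Eq. (6).*

*(i) For every task distribution, $\mathcal G_N(\gamma)\le53\,\gamma^2N/n_*$.*

*(ii) For every Gaussian task with $\kappa_4<\infty$, the sign coin with $\widehat\tau$ achieves*
$$\mathcal G_N(\gamma)\ge\frac{\sigma^4}{500\,\kappa_4^4}\,\frac{\gamma^2N}{n_*}.$$

The constants are not optimized. The design in part (ii) ignores outcomes, so in these tasks response adaptivity cannot improve the order of the gain. In the remaining case $\gamma^2<2G(2N)$, Eq. (9) limits the gain to a constant multiple of $G(2N)$ whenever $G(2N)\le1$.

**Theorem 5.6 (Scaling law).** *Suppose Assumption 5.1 holds, and fix $\alpha\in(0,1)$ and $\gamma\in(0,1]$.*

*(i) For every task distribution with $D(n)\asymp n^{-\alpha}$, as $N\to\infty$,*
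$$\mathcal D_N(0)\gtrsim N^{-\alpha},\qquad\mathcal D_N(\gamma)\gtrsim N^{-\alpha^+}.$$

*(ii) Every Gaussian task with $\lambda_k\asymp k^{-1/(1-\alpha)}$ has $D(n)\asymp n^{-\alpha}$. If Assumption 5.2 also holds, then*
$$\mathcal D_N(\gamma)=N^{-\alpha^++o(1)}.$$
*The smooth coin achieves every exponent below $\alpha^+$, with $\widehat\tau$ if $\alpha\le1/2$ and with $\widehat\tau_{\rm GLS}$ if $\alpha>1/2$.*

The last result drops the model of Section 2.1 altogether.

**Theorem 5.7 (Validity without an outcome model).** *Let $(W_i,Y_i(0),Y_i(1))$ be i.i.d. with average treatment effect $\tau$. The population and the $\psi_k$ may change with $N$, provided that the fourth moments of the outcomes and each constant in Assumption 5.2 stay bounded. Put $\bar Y=\{Y(0)+Y(1)\}/2$ and $\mu(w)=\mathbb E(\bar Y\mid W=w)$. Let*
$$\mathcal V_0=\operatorname{Var}\{Y(1)-Y(0)\}+4\mathbb E\bar Y^2,$$
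*which equals $N\operatorname{Var}(\widehat\tau)$ under a fair coin, and let*
$$\mathcal V_N=\mathcal V_0-4\sum_k\langle\mu,\psi_k\rangle^2\Big\{1-\frac1N\sum_{l=0}^{N-1}(1-c_k)^{2l}\Big\}\le\mathcal V_0 .$$
*Under the smooth coin with fixed $\gamma>0$ and Eq. (4), $\widehat\tau$ is unbiased and $N\operatorname{Var}(\widehat\tau)\le\mathcal V_N+O(N^{-A})$ for every $A$. If $\liminf\mathcal V_N>0$, then*
$$\sqrt{N/\mathcal V_N}\,(\widehat\tau-\tau)\xrightarrow{\rm d}\mathcal N(0,1).$$
*The sample variance of the $2\varepsilon_iY_i$ is $\mathcal V_0+o_p(1)$, so the usual Wald interval is then asymptotically conservative.*

In the example of Section 4.1, take $c_k=N^{-\zeta/2}(Nd)^{-1/2}$ for $k\le d$. Whatever the outcomes, this removes a fraction of order $N^{-\zeta/2}\sqrt{N/d}$ of the variance explained by the features.

## 6 Discussion

The design-stage value of a few-shot predictor can exceed its analysis-stage value by an unbounded factor, and the predictor's ideal learning curve caps it. The additional gain comes from balancing what has not yet been learned, which Neyman-type rules do not attempt.

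The results have limits. Theorem 5.4 constrains procedures built on any actual LLM, but its curve is that of the ideal predictor and cannot be replaced by the measured curve of a weaker one. Attainment is proved for Gaussian tasks and is not claimed for every task distribution. The sign coin uses order $N^2$ one-shot evaluations, and tuning the smooth coin requires the spectrum of $K$ under $P$. The information bound does not cover discrete outcomes or designs that see future records. The corresponding law for participant welfare under a precision constraint remains open.

# Technical appendices

For random variables, $\|\cdot\|_p$ is the $L^p$ norm. For functions of a record, $\|\cdot\|_P$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$. For vectors in $\ell^2$ we write $|z|$ and $z\cdot z'$.

## A Proof of Lemma 5.3

The first identity follows by integrating out the copies.

For the second, take the Hoeffding decomposition $F=\sum_SF_S$ [Efron and Stein, 1981]. Each $F_S$ depends only on the coordinates in $S$ and integrates to zero in each of them, and $\operatorname{Var}F=\sum_{S\ne\emptyset}\mathbb EF_S^2$.

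The map $F\mapsto\widehat\Delta_i$ is linear and annihilates $F_S$ when $i\notin S$. Suppose $i\in S$, and let $k$ be the number of elements of $S$ above $i$. Then $F_S$ contributes $2^k$ evaluations with coefficient $2^{-k}$ and $2^{k+1}$ evaluations with coefficient $-2^{-k-1}$. The squared coefficients sum to $\frac32 2^{-k}$.

Any two distinct evaluations, from the same component or from different components, use different sets of variables. One of them therefore integrates to zero in a variable absent from the other, so they are orthogonal. As $i$ ranges over $S$, $k$ takes each value $0,\dots,|S|-1$ once. Hence
$$\sum_i\mathbb E\widehat\Delta_i^2=\sum_{S\neq\emptyset}\mathbb EF_S^2\sum_{k=0}^{|S|-1}\tfrac32\,2^{-k}\le3\operatorname{Var}F.\qquad\square$$

## B Proof of Theorem 5.4

Fix a design. Since $\mathbb E|\ell_i|<\infty$, the derivative of $p_\theta(\cdot\mid W_i)$ is almost surely integrable. The density then tends to zero at $\pm\infty$, so
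$$\mathbb E(\ell_i\mid\theta,W_i)=0. \tag{10}$$

**Step 1. Reduction to Fisher information.** Give the analyst $V_0,\dots,V_N$ and $n-(N-t)$ extra pairs $(W'_l,U'_l)$ from the same task. This cannot increase the optimal risk. With respect to a measure free of $\tau$, the data have density
$$\int\prod_lp_\theta(U_l'\mid W_l')\prod_{i=1}^Np_\theta(Y_i-\tau\varepsilon_i/2\mid W_i)\,\Pi(d\theta),$$
where each $\varepsilon_i$ is a function of the data that does not involve $\tau$. Assumption 5.1 permits differentiation under the integral. The score is $L/2$, where
$$L=\mathbb E\Big(\sum_{i=1}^N\varepsilon_i\ell_i\ \Big|\ \mathcal F\Big)$$
and $\mathcal F$ is the $\sigma$-field of the data. By Eq. (10), $\mathbb EL=0$.

We use the van Trees inequality [Gill and Levit, 1995]. It applies to densities that are absolutely continuous in $\tau$, with a mean-zero score and Fisher information at most $I$. It bounds the Bayes risk below by $1/\{I+I(\pi)\}$ for any smooth compactly supported prior $\pi$ with Fisher information $I(\pi)$. Dilating $\pi$ sends $I(\pi)$ to zero. Therefore any bound on $\mathbb EL^2$ that is uniform in $\tau$ and in the design also bounds $N\mathcal J_N(\gamma)$.

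Fix $\tau$. Then $\mathcal F$ is generated by the $V$'s, the $X_i$ and the extra pairs. The $V$'s are independent of $\theta$ and of all the pairs, so conditioning on them does not change a conditional expectation of $\ell_i$ given pairs.

For the fair coin, use no extra pairs. Then $L=\sum_i\varepsilon_i\mathbb E(\ell_i\mid X_1,\dots,X_N)$ with independent signs, and $\mathbb EL^2=Nj(N-1)$. This proves the last claim of the theorem.

**Step 2. Decomposition of the score.** Let $H_0$ be the sum of $\varepsilon_i\ell_i$ over the first $N-t$ subjects. By Eq. (10) its terms are orthogonal, so $\mathbb EH_0^2=(N-t)j_\infty$. Let $\mathcal A$ be generated by $V_0$, the extra pairs, and the pairs and uniform variables of those subjects. It contains exactly $n$ pairs.

Relabel the last $t$ subjects as $1,\dots,t$, and set
$$Z_i=(X_i,V_i),\qquad \mathcal K_i=\sigma(\theta)\vee\mathcal A\vee\sigma(Z_1,\dots,Z_i),$$
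$$s_i=\mathbb E(\ell_i\mid\mathcal A,X_i),\qquad r_i=\ell_i-s_i,\qquad\tilde\varepsilon_i=\varepsilon_i-a_i .$$
Write $j=j(n)$ and $\eta=j(n+2t)-j(n)$. Then $\mathbb Es_i^2=j$. Exchangeability and the Pythagorean identity give
$$\mathbb E\big[\{\mathbb E(r_i\mid\mathcal A,\ X_i,\ \text{at most $2t$ further pairs})\}^2\big]\le\eta. \tag{11}$$

For a $\mathcal K_i$-measurable $x_i$, put $x_i^\circ=x_i-\mathbb E(x_i\mid\mathcal K_{i-1})$. Both $\varepsilon_i\ell_i$ and $\tilde\varepsilon_ir_i$ have conditional mean zero given $\mathcal K_{i-1}$. Hence
$$\varepsilon_i\ell_i=(\varepsilon_is_i)^\circ+\tilde\varepsilon_ir_i+(a_ir_i)^\circ .$$
Let $\bar r_i=\mathbb E(r_i\mid\mathcal F)=\mathbb E(r_i\mid\mathcal A,X_1,\dots,X_t)$, and define
$$H_1=\sum_i(\varepsilon_is_i)^\circ,\qquad H_2=\sum_i\tilde\varepsilon_i\bar r_i,\qquad H_3=\sum_i(a_ir_i)^\circ .$$
Because $L$ and the $\tilde\varepsilon_i$ are $\mathcal F$-measurable,
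$$\mathbb EL^2=\mathbb E\{L(H_0+H_1+H_2+H_3)\}.$$

**Step 3. The terms $H_1$ and $H_2$.** Conditionally on $\mathcal K_0$ and $X_1,\dots,X_t$, the $\tilde\varepsilon_i$ are martingale differences with conditional variances $1-a_i^2$, while $s_i$ and $\bar r_i$ are fixed. Thus $\mathbb E(H_2\mid\mathcal K_0)=0$, and $\mathbb EH_2^2\le t\eta$ by Eq. (11). Also $\mathbb E(H_1\mid\mathcal K_0)=0$ and $\mathbb EH_1^2\le tj$.

Write $H_1=\sum_i\tilde\varepsilon_is_i+\sum_i(a_is_i)^\circ$. Since $\mathbb Es_i\bar r_i=0$, Cauchy–Schwarz gives
$$\mathbb EH_1H_2=-\sum_i\mathbb E(a_i^2s_i\bar r_i)+\mathbb E\Big\{H_2\sum_i(a_is_i)^\circ\Big\}\le(\gamma^2+\gamma)\,t\sqrt{j\eta}.$$
Therefore
$$\|H_1+H_2\|_2^2\le t\big(j+\eta+4\gamma\sqrt{j\eta}\big)\le t\big(\sqrt{j+\eta}+2\gamma\sqrt\eta\big)^2 .$$

**Step 4. The term $H_3$.** Let $\Delta_i=\mathbb E(L\mid\mathcal K_i)-\mathbb E(L\mid\mathcal K_{i-1})$ and $L_0=\mathbb E(L\mid\mathcal K_0)$. Then $\mathbb ELH_3=\sum_i\mathbb E(a_ir_i\Delta_i)$.

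Given $\mathcal K_0$, the $Z_i$ are i.i.d. Draw copies $Z_l^1,Z_l^2$ from the same task, and apply Lemma 5.3 conditionally on $\mathcal K_0$ with $F=L$. This gives
$$\mathbb E(\widehat\Delta_i\mid\mathcal K_i)=\Delta_i,\qquad\sum_i\mathbb E\widehat\Delta_i^2\le3\|L-L_0\|_2^2 .$$

The function $L$ does not involve $\theta$. Hence $\widehat\Delta_i$ and $a_i$ are measurable with respect to
$$\mathcal F_i^+=\mathcal A\vee\sigma(Z_1,\dots,Z_i)\vee\sigma(Z_l^1,Z_l^2:\ l\ge i).$$
Besides $\mathcal A$ and $X_i$, this $\sigma$-field contains $(i-1)+2(t-i+1)\le2t$ pairs. Since $a_ir_i$ is $\mathcal K_i$-measurable, Eq. (11) yields
$$\mathbb ELH_3=\sum_i\mathbb E(a_ir_i\widehat\Delta_i)=\sum_i\mathbb E\{a_i\,\mathbb E(r_i\mid\mathcal F_i^+)\,\widehat\Delta_i\}\le\gamma\sqrt{3t\eta}\,\|L-L_0\|_2 .$$

**Step 5. Conclusion.** The term $H_0$ is $\mathcal K_0$-measurable, $H_1+H_2$ is orthogonal to $L_0$, and $2+\sqrt3<4$. So
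$$\|L\|_2^2\le\|L_0\|_2\sqrt{(N-t)j_\infty}+\|L-L_0\|_2\sqrt t\,\big(\sqrt{j+\eta}+4\gamma\sqrt\eta\big).$$
Apply Cauchy–Schwarz with $\|L\|_2^2=\|L_0\|_2^2+\|L-L_0\|_2^2$ to obtain
$$\mathbb EL^2\le(N-t)j_\infty+t\big(\sqrt{j+\eta}+4\gamma\sqrt\eta\big)^2.$$
By Step 1 this is Eq. (8). $\square$

## C Learning curves of Gaussian tasks

The bounds in this appendix are standard [Opper and Vivarelli, 1999, Seeger et al., 2008]. Define
$$\phi(w)=\{\sqrt{\lambda_k}\psi_k(w)\}_k,\qquad S_n=\sum_{i\le n}\phi(W_i)\otimes\phi(W_i),\qquad \Gamma(n)=\sum_k\lambda_k\min(1,n\lambda_k).$$
The predictive variance after $n$ demonstrations is $\sigma^2+Q_n\le1$, where $Q_n=\sigma^2\phi(W_0)\cdot(\sigma^2+S_n)^{-1}\phi(W_0)$. Hence $j(n)=\mathbb E(\sigma^2+Q_n)^{-1}$.

A positive definite operator $M$ satisfies $(M^{-1})_{kk}\ge1/M_{kk}$. With Jensen's inequality this gives
$$\mathbb EQ_n\ge\sum_k\frac{\sigma^2\lambda_k}{\sigma^2+n\lambda_k}.$$
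Since $\sum_k\lambda_k=1-\sigma^2$, it follows that
$$G(n)=\mathbb E\frac{1-\sigma^2-Q_n}{\sigma^2+Q_n}\le\frac1{\sigma^2}\sum_k\frac{n\lambda_k^2}{\sigma^2+n\lambda_k}\le\frac{\Gamma(n)}{\sigma^4}. \tag{12}$$

Next, $D(n)=\mathbb E\{Q_n/(\sigma^2+Q_n)\}\ge\mathbb EQ_n$. In the other direction, $D$ is nonincreasing and $x/(1+x)\le\log(1+x)$. The matrix determinant lemma then gives
$$nD(n)\le\sum_{i=0}^{n-1}\mathbb E\log(1+Q_i/\sigma^2)=\mathbb E\log\det(I+S_n/\sigma^2).$$
By Hadamard's and Jensen's inequalities,
$$\sum_k\frac{\sigma^2\lambda_k}{\sigma^2+n\lambda_k}\le D(n)\le\frac1n\sum_k\log\Big(1+\frac{n\lambda_k}{\sigma^2}\Big). \tag{13}$$
If $\lambda_k\asymp k^{-1/(1-\alpha)}$, splitting the sums at $k=n^{1-\alpha}$ shows that both sides have order $n^{-\alpha}$.

## D Proof of Theorem 5.5

The hypotheses give $2N\le n_*<\infty$. Put $g=\gamma^2N/n_*$. Then $G(n_*)\le g\le1/2$.

**Part (i).** The range $[0,n_*]$ contains $\lfloor n_*/(2N)\rfloor\ge n_*/(4N)$ consecutive intervals of length $2N$. On one of them $j$ increases by at most $4Nj(0)G(n_*)/n_*$. Apply Eq. (8) to that interval with $t=N$:
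$$\sqrt{1+\mathcal G_N(\gamma)}\le\sqrt{1+G(n_*)}+8\gamma\sqrt{NG(n_*)/n_*}\le\sqrt{1+g}+8g .$$
Squaring gives $\mathcal G_N(\gamma)\le g+16g\sqrt{1+g}+64g^2\le53g$.

**Part (ii).** Let $\kappa=\kappa_4^4\geq1$. We prove that for every real $n>0$ the sign coin achieves
$$\mathcal G_N(\gamma)\ge\frac1{250\kappa}\min\Big\{\Gamma(n),\ \gamma\sqrt{N\Gamma(n)/n}\Big\}. \tag{14}$$
This suffices. At $n=n_*+1$ we have $G(n)>\gamma^2N/n\ge g/2$, so by Eq. (12) the minimum is at least $\sigma^4g/2$.

*Step 1. The risk of the sign coin.* The design does not use outcomes, so $U\sim\mathcal N(0,\Sigma)$ given the records and assignments. Since $\Sigma_{ii}=1$,
$$\frac N4\mathbb E(\widehat\tau-\tau)^2=1+\frac2N\sum_{i=1}^N\mathbb E\{\varepsilon_iv_{i-1}(W_i)\}=1-\frac{2\gamma}N\sum_{i=1}^N\mathbb E|v_{i-1}(W_i)| .$$
Hölder's inequality gives $\int|f|\,dP\ge\|f\|_P/\sqrt\kappa$ on the closed span of the $\psi_k$. Using $1/(1-x)\ge1+x$, we obtain
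$$\mathcal G_N(\gamma)\ge\frac{2\gamma\bar v}{\sqrt\kappa},\qquad\text{where }\ \bar v=\frac1N\sum_{i=0}^{N-1}\mathbb E\|v_i\|_P .$$
Write $\Gamma=\Gamma(n)$ and $c=1/(500\sqrt\kappa)$. It remains to refute
$$\bar v<c\min\{\Gamma/\gamma,\ \sqrt{N\Gamma/n}\}. \tag{15}$$

*Step 2. An auxiliary walk.* Let $q_k=\min(1,n\lambda_k)$, $\chi(w)=\{\sqrt{q_k\lambda_k}\psi_k(w)\}_k$ and $z_i=\sum_{l\le i}\varepsilon_l\chi(W_l)$. Then $\mathbb E|\chi(W)|^2=\Gamma$, and $\mathbb E|\chi(W)|^4\le\kappa\Gamma^2$ by Minkowski's inequality. Comparing coordinates gives
$$|z_i|\le\sqrt n\,\|v_i\|_P,\qquad\|z_i\cdot\chi\|_P\le\|v_i\|_P. \tag{16}$$

Put $R=\sqrt{\kappa N\Gamma}$ and $\Psi(z)=(R^2+|z|^2)^{1/2}$. The Hessian of $\Psi$ is at least $R^2\Psi^{-3}I$, and $\Psi\le\sqrt5R$ on the ball of radius $2R$. Taylor's formula therefore gives
$$\Psi(z+h)\ge\Psi(z)+\frac{z\cdot h}{\Psi(z)}+\frac{|h|^2}{23R}\mathbb 1\{|z|\le R,\ |h|\le R\}.$$
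Take $z=z_l$ and $h=\varepsilon_{l+1}\chi(W_{l+1})$. By Eq. (16) and $|a_{l+1}|\le\gamma$, the linear term has conditional mean at least $-\gamma\|v_l\|_P/R$. Because $N\ge2$,
$$\mathbb E\big[|\chi(W)|^2\mathbb 1\{|\chi(W)|\le R\}\big]\ge\Gamma-\kappa\Gamma^2/R^2\ge\Gamma/2.$$
Sum over $0\le l<i$ and use $\Psi(z)-R\le|z|$. For $i\le N$,
$$R\,\mathbb E|z_i|\ge\frac{\Gamma}{46}\sum_{l<i}\Pr(|z_l|\le R)-\gamma N\bar v. \tag{17}$$

*Step 3. Contradiction.* Under Eq. (15), Eq. (16) gives
$$\sum_{l<N}\mathbb E|z_l|\le cN\sqrt{N\Gamma}. \tag{18}$$
Markov's inequality then gives $\sum_{l<N}\Pr(|z_l|>R)\le cN$. For $i\ge\lfloor N/2\rfloor\ge N/3$, Eq. (17) yields
$$\mathbb E|z_i|\ge\frac{N\Gamma}R\Big(\frac{1/3-c}{46}-c\Big)\ge\frac1{200}\sqrt{N\Gamma/\kappa}.$$
At least $N/2$ such indices are below $N$. The left side of Eq. (18) is therefore at least $N\sqrt{N\Gamma}/(400\sqrt\kappa)$, a contradiction. $\square$

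## E Imbalance under the smooth coin

We use the following consequence of Burkholder's inequality [Burkholder, 1988]. For $p\ge2$ and real or Hilbert-valued martingale differences $d_l$,
$$\Big\|\sum_ld_l\Big\|_p\le(p-1)\Big(\sum_l\|d_l\|_p^2\Big)^{1/2}. \tag{19}$$

View $C$ as an operator on $L^2(P)$. Let $B_i(f)=\sum_{l\le i}\varepsilon_lf(W_l)$ and $f^{[m]}=(I-C)^mf$. Let $h_l=a_l+u_{l-1}$ be the clipping error, regarded as a function of $w$. Since $B_{l-1}(Cf)=\langle u_{l-1},f\rangle$,
$$B_l(f^{[i-l]})-B_{l-1}(f^{[i-l+1]})=\varepsilon_lf^{[i-l]}(W_l)+\langle u_{l-1},f^{[i-l]}\rangle .$$
Summing over $l\le i$ gives $B_i(f)=M_i(f)+E_i(f)$, where
$$M_i(f)=\sum_{l\le i}\big\{\varepsilon_lf^{[i-l]}(W_l)-\langle a_l,f^{[i-l]}\rangle\big\},\qquad E_i(f)=\sum_{l\le i}\langle h_l,f^{[i-l]}\rangle. \tag{20}$$
For fixed $i$, the terms of $M_i(f)$ are martingale differences.

**Lemma E.1 (Clipping is negligible).** *Suppose Assumption 5.2 and Eq. (4) hold, with $\gamma>0$ fixed. For $A\ge1$, let $\Omega_i=\{\|h_l\|_P\le N^{-A}\text{ for all }l\le i\}$. Then $\Pr(\Omega_N^c)=O(N^{-A})$. On $\Omega_N$, $|E_N(f)|\le N^{1-A}\|f\|_P$ for all $f\in L^2(P)$.*

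*Proof.* The second claim holds because $I-C$ is a contraction.

For the first, note that $u_i(w)=B_i\{C(w,\cdot)\}$ and that $C(w,\cdot)^{[m]}=g_m(w,\cdot)$, where
$$g_m(w,w')=\sum_kc_k(1-c_k)^m\psi_k(w)\psi_k(w').$$
Let $W,W'$ be fresh independent records. Apply Assumption 5.2 in $W'$, and then Minkowski's inequality and Assumption 5.2 in $W$. This gives
$$\|g_m(W,W')\|_p^2\le\kappa_p^4\sum_kc_k^2(1-c_k)^{2m}.$$
The sum of these bounds over $0\le m<N$ is at most $\kappa_p^4\nu^2$. By Eq. (19), $\|M_i\{C(W,\cdot)\}\|_p\lesssim_p\nu$.

On $\Omega_i$ we have $|E_i\{C(W,\cdot)\}|\le N^{-A}\sum_{m<N}\|g_m(W,\cdot)\|_P$. The right side has $L^p$ norm at most $\kappa_pN^{1/2-A}\nu$. Hence $\|u_i(W)\mathbb 1_{\Omega_i}\|_p\lesssim_p\nu$, uniformly in $i<N$.

Finally, $h_{i+1}^2=(|u_i|-\gamma)_+^2\le\gamma^{2-p}|u_i|^p$. Markov's inequality gives
$$\Pr(\Omega_i\setminus\Omega_{i+1})\lesssim_pN^{2A-\zeta p/2}.$$
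Sum over $0\le i<N$ and take $p$ large. $\square$

## F Proof of Theorem 5.6

**Part (i).** Theorem 5.4 gives $\mathcal D_N(0)\ge D(N-1)\gtrsim N^{-\alpha}$.

For a general design, take $n\ge N$ and an integer $t$ with
$$1\le t\le\min\Big\{N,\ \frac{nD(2n)^2}{1024\,D(n)}\Big\}.$$
Then $2t\le n$, so $[n,2n]$ contains at least $n/(4t)$ consecutive intervals of length $2t$. On one of them $j$ increases by at most $4tj_\infty D(n)/n$. For that interval, the expression in braces in Eq. (8) is at most
$$\sqrt{j_\infty}\Big\{1-\frac{D(2n)}2+8\sqrt{\frac{tD(n)}n}\Big\}\le\sqrt{j_\infty}\Big\{1-\frac{D(2n)}4\Big\}.$$
Hence
$$\mathcal D_N(\gamma)\ge\frac{t\,D(2n)}{4N}.$$
When $D(n)\asymp n^{-\alpha}$, we may take $t=N$ and $n$ a large multiple of $N^{1/(1-\alpha)}$. This gives the order $N^{-\alpha/(1-\alpha)}$. We may also take $n=N$ and $t$ a small multiple of $N^{1-\alpha}$. This gives the order $N^{-2\alpha}$. The larger of the two is $N^{-\alpha^+}$.

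**Part (ii).** The order of $D(n)$ follows from Eq. (13). By part (i), it suffices to achieve a deficit $O(N^{-\alpha^++2\zeta})$ for every small $\zeta>0$.

*Step 1. Tuning.* Put $\omega_k=\lambda_k$ if $\alpha\le1/2$, and $\omega_k=\min(\lambda_k,1/N)$ if $\alpha>1/2$. Set
$$c_k=N^{-\zeta}\frac{\sqrt{\omega_k}}{\sum_{l\le N}\sqrt{\omega_l}}\quad(k\le N),\qquad c_k=0\quad(k>N).$$
Eq. (4) holds because $\sum_kc_k=N^{-\zeta}$. Fix a large $A$. Since $\psi_k^{[m]}=(1-c_k)^m\psi_k$, Eqs. (19) and (20) and Lemma E.1 give
$$\|B_N(\psi_k)\mathbb 1_{\Omega_N}\|_{2p}^2\lesssim_p\min(N,1/c_k).$$
Let $\Xi=\sum_k\omega_kB_N(\psi_k)^2$. By Minkowski's inequality, for every $p\ge1$,
$$\|\Xi\,\mathbb 1_{\Omega_N}\|_p\lesssim_pN^\zeta\Big(\sum_{k\le N}\sqrt{\omega_k}\Big)^2+N\sum_{k>N}\lambda_k\lesssim N^{1-\alpha^++2\zeta}. \tag{21}$$
For the last step, the tail term has order $N^{1-\alpha/(1-\alpha)}$. The squared sum has that same order if $\alpha<1/2$, order $\log^2N$ if $\alpha=1/2$, and order $N^{1-2\alpha}$ if $\alpha>1/2$.

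*Step 2. The case $\alpha\le1/2$.* Given the records and assignments, $\widehat\tau$ has mean squared error $4(N\sigma^2+\Xi)/N^2$. Here $\Xi=|\sum_i\varepsilon_i\phi(W_i)|^2\le N^2$. Eq. (21) and Lemma E.1 bound the risk by
$$\frac{4\sigma^2}N\{1+O(N^{-\alpha^++2\zeta})\}, \tag{22}$$
which gives the required deficit.

*Step 3. The case $\alpha>1/2$.* Let $b=\sum_i\varepsilon_i\phi(W_i)$. By the Woodbury identity, the conditional mean squared error of $\widehat\tau_{\rm GLS}$ is
$$\frac4{\varepsilon^\top\Sigma^{-1}\varepsilon}=\frac{4\sigma^2}{N-b\cdot(\sigma^2+S_N)^{-1}b}.$$
It never exceeds $4$, because $\operatorname{tr}\Sigma=N$.

Let $\Lambda=\operatorname{diag}(\lambda_k)$ and $H=(\sigma^2+N\Lambda)^{-1/2}$. The operator $H(S_N-N\Lambda)H$ is a sum of $N$ centered i.i.d. terms. The Hilbert–Schmidt norm of each term has $L^p$ norm at most
$$2\kappa_{2p}^2\sum_k\frac{\lambda_k}{\sigma^2+N\lambda_k}\lesssim_pN^{-\alpha}.$$
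By Eq. (19), the Hilbert–Schmidt norm of the sum is $O(N^{1/2-\alpha})$ in every $L^p$. Outside an event of probability $O(N^{-A})$, we therefore have $\sigma^2+S_N\succeq(\sigma^2+N\Lambda)/2$, and so
$$b\cdot(\sigma^2+S_N)^{-1}b\le2\sum_k\frac{\lambda_kB_N(\psi_k)^2}{\sigma^2+N\lambda_k}\le\frac{2\,\Xi}{\sigma^2}.$$

Take $2\zeta<2\alpha-1$. Lemma E.1 and Eq. (21) with large $p$ show that $\Omega_N\cap\{\Xi\le1\}$ also has probability $1-O(N^{-A})$. On the intersection of these events, the conditional mean squared error is at most $(4\sigma^2/N)\{1+O(\Xi/N)\}$. Taking expectations and using Eq. (21) gives Eq. (22) again. $\square$

## G Proof of Theorem 5.7

Write $\tau_l=Y_l(1)-Y_l(0)$ and $\varrho_l=\bar Y_l-\mu(W_l)$. Then $2\varepsilon_lY_l=\tau_l+2\varepsilon_l\bar Y_l$.

**Step 1. Unbiasedness.** The rule in Eq. (3) is odd in the earlier signs. Given all records and potential outcomes, the law of $(\varepsilon_1,\dots,\varepsilon_N)$ is therefore invariant under a global sign change. Hence $\mathbb E\widehat\tau=\tau$, and each random function $a_l$ has the same law as $-a_l$.

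**Step 2. Martingale representation.** By Eq. (20), $N(\widehat\tau-\tau)=\sum_ld_l+2E_N(\mu)$, with martingale differences
$$d_l=\tau_l-\tau+2\varepsilon_l\{\varrho_l+\mu^{[N-l]}(W_l)\}-2\langle a_l,\mu^{[N-l]}\rangle .$$
The function $\mu-\mu^{[m]}$ lies in the span of the $\psi_k$ and has $L^2(P)$ norm at most $\|\mu\|_P$. By Assumption 5.2, the $\mu^{[m]}$ and hence the $d_l$ have uniformly bounded fourth moments.

It follows that $E_N(\mu)=B_N(\mu)-M_N(\mu)$ has $L^4$ norm $O(N)$. Lemma E.1 and Hölder's inequality give $\|E_N(\mu)\|_2=O(N^{1-A/4})$ for every $A\ge1$. This remainder is thus smaller than any power of $N$.

**Step 3. Variance and limit law.** Given the past, the variance of $d_l$ is
$$\operatorname{Var}(\tau_1)+4\mathbb E\varrho_1^2+4\|\mu^{[N-l]}\|_P^2+4\langle a_l,f_l\rangle-4\langle a_l,\mu^{[N-l]}\rangle^2,$$
where $f_l(w)=\mathbb E[(\tau_1-\tau)\{\varrho_1+\mu^{[N-l]}(W_1)\}\mid W_1=w]$ is bounded in $L^2(P)$.

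The first three terms average over $l$ to $\mathcal V_N$. The fourth has mean zero by Step 1, and the fifth is nonpositive. Together with Step 2, this proves the variance bound.

The proof of Lemma E.1 also gives $\mathbb E\|a_l\|_P\lesssim\nu+\Pr(\Omega_N^c)\to0$, uniformly in $l$. The average conditional variance is therefore $\mathcal V_N+o_p(1)$. Bounded fourth moments give the conditional Lindeberg condition. These two facts are the hypotheses of the martingale central limit theorem [Hall and Heyde, 1980, Corollary 3.1], which yields the normal limit.

**Step 4. Sample variance.** We have $(2\varepsilon_lY_l)^2=\tau_l^2+4\bar Y_l^2+4\varepsilon_l\tau_l\bar Y_l$. The last term has a bounded second moment and conditional mean $O(\|a_l\|_P)$, so its average tends to zero in probability. Chebyshev's inequality handles the other two terms, and $\widehat\tau-\tau\to0$ in probability. The sample variance is therefore $\mathcal V_0+o_p(1)$. $\square$
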